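\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\def\hat{\widehat}

\begin{document}
\title{Short proofs of power guarantees for independence testing via mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Berrett and Samworth on their nearest neighbour test of independence, \texttt{MINT}. The first states that, when one marginal is known, the test detects mutual information of order $o(n^{-1/2})$, uniformly over smoothness classes. The second states that the permutation version of the test is uniformly consistent. Both proofs replace nearest neighbour distances by counts in fixed balls. In particular, we do not invoke the efficiency theorem for entropy estimators on which the first result was based. The theorems are obtained for the original classes of densities, and for wider ranges of the number of neighbours.
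\end{abstract}

\section{Introduction}

Mutual information vanishes exactly when two random vectors are independent, so any good estimator of it suggests a test of independence. \citet{BS17} built such a test, called \texttt{MINT}, from weighted versions of the entropy estimator of \citet{KL87}. It is calibrated by simulation if one marginal distribution is known, and by permutation otherwise. Its size is controlled by exchangeability, and the substance of the theory lies in two results on power. Theorem~2 of that paper shows that the simulation test has power tending to one, uniformly over smooth alternatives whose mutual information exceeds a certain $b_n=o(n^{-1/2})$. Theorem~4 shows that the permutation test is uniformly consistent under much weaker smoothness conditions. (We use the numbering of the 2017 preprint.)

The existing proofs are long. Theorem~2 is deduced from the efficiency theorem of \citet{BSY19}. That theorem rests on a delicate variance expansion, which involves the joint law of two nearest neighbour distances, a case analysis of their shared neighbours and a normal approximation to a multinomial distribution. Theorem~4 is deduced from an $L_1$ approximation, whose proof stratifies the permutations by their fixed points, covers the space by cones and controls the moments of many remainder terms.

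Among related work, \citet{BS19} extend the bias and variance expansions to two-sample functionals, while \citet{DF17} and \citet{CS26} obtain normal approximations for nearest neighbour entropy estimators. A normal limit for each estimator would not be enough here, since the local power result depends on cancellation among four of them. For the power of permutation tests based on other statistics, see \citet{RSS20} and \citet{BKS21}. We are not aware of an earlier simplification of either theorem.

We prove both theorems from textbook facts. The first saving is that a statement about power needs approximations only in probability. With high probability every summand of the estimator is $O(\log n)$, so exceptional observations need only be counted. The consistency theorem then reduces to Chebyshev's inequality. The second saving concerns the local theorem. We linearise each nearest neighbour distance as a count, as \citet{Bahadur66} did for sample quantiles. The counts add up to an almost degenerate $U$-statistic, and the remainders are so small that the Cauchy--Schwarz inequality suffices for their covariances. The joint law of two distances is therefore never needed. We do not recover the earlier $L_2$ and $L_1$ statements about entropy estimators, and we do not treat the application to regression in \citet{BS17}.

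Several ingredients are borrowed. The reduction to a single pseudo-sample, the comparison with an oracle statistic and the variance bound for counts in a permuted sample come from \citet{BS17}. Passing between distances and counts to prove consistency is classical \citep[e.g.][]{MY77}. Lemma~\ref{Lemma:Range}(i) and the form of the bias expansion come from \citet{BSY19}, and our truncation of the sample space resembles that of \citet{BS19}. We also use the projection of \citet{Hoeffding48} and a known comparison between a sample and a Poisson process \citep[cf.][]{GMZ03}. All of these are proved below in the form that we need.

Section~\ref{Sec:MI} describes the tests and two lemmas common to both arguments. The theorems are stated in Sections~\ref{Sec:Known} and~\ref{Sec:Unknown}, and Section~\ref{Sec:Proofs} contains the proofs.

We end with some notation. Let $B_z(r)$ be the closed Euclidean ball with centre $z$ and radius $r$, let $V_d$ be the volume of the unit ball in $\R^d$, and let $\Psi$ be the digamma function. For a density $g$, put $\mu_\alpha(g):=\int\|z\|^\alpha g(z)\,dz$. We write $a\lesssim b$ for $a=O(b)$. \emph{All asymptotic statements, including those involving $o_P$, are uniform over the densities, numbers of neighbours, weights and points under consideration}, and $n$ is always taken sufficiently large.

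\section{Mutual information and its estimation}
\label{Sec:MI}

\subsection{The entropy estimator}

Given distinct points $W_1,\ldots,W_n\in\R^d$, let $\rho_{j,i}$ be the distance from $W_i$ to its $j$th nearest neighbour among the others. For $k\leq n-1$ and $w\in\R^k$, the weighted Kozachenko--Leonenko estimator is
\[
\hat H_n(W):=\frac1n\sum_{i=1}^n\sum_{j=1}^k w_j\log\xi_{j,i},
\qquad \xi_{j,i}:=(n-1)V_d\,\rho_{j,i}^d\,e^{-\Psi(j)}.
\]
We always assume that
\begin{equation}
\label{Eq:Weights}
\sum_{j=1}^k w_j=1,\qquad \|w\|\lesssim1,\qquad
w_j=0\ \text{ unless }\ j\in\{\lfloor k/d\rfloor,\lfloor 2k/d\rfloor,\ldots,k\}.
\end{equation}
Thus at most $d$ values of $j$ matter, and each is of order $k$. The unweighted estimator, with $w_k=1$, is included. For a density $g$, we measure the error of the estimator by
\begin{equation}
\label{Eq:Error}
\mathcal E_n(W;g):=\hat H_n(W)+\frac1n\sum_{i=1}^n\log g(W_i)
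=\sum_{j=1}^k\frac{w_j}{n}\sum_{i=1}^nT_{j,i},
\qquad T_{j,i}:=\log\{\xi_{j,i}\,g(W_i)\}.
\end{equation}

\begin{lemma}
\label{Lemma:Range}
Fix $\alpha>0$, and let $g$ range over densities on $\R^d$ with $\mu_\alpha(g)\lesssim1$.
\begin{enumerate}[(i)]
\item For each $t\in\bigl(0,\alpha/(\alpha+d)\bigr)$, we have $\int g^{1-t}\lesssim1$.
\item Suppose also that $\|g\|_\infty\lesssim1$, and let $W_1,\ldots,W_n$ be independent with density $g$. There is a constant $C$ such that, with probability $1-O(1/n)$, all the values $g(W_i)$ and all the distances $\|W_i-W_l\|$, $i\neq l$, lie in $[n^{-C},n^C]$. On this event, $\max_{j,i}|T_{j,i}|\lesssim\log n$.
\end{enumerate}
\end{lemma}

\subsection{The tests}

Let $Z=(X,Y)$ have density $f$ on $\R^d$, where $d=d_X+d_Y$, with marginal densities $f_X$ and $f_Y$. We observe independent copies $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$. The mutual information and its oracle estimator are
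\[
I(f):=\E\log\frac{f(X,Y)}{f_X(X)f_Y(Y)},
\qquad
I_n^*:=\frac1n\sum_{i=1}^n\log\frac{f(X_i,Y_i)}{f_X(X_i)f_Y(Y_i)}.
\]
The test statistic is $\hat I_n^{(0)}:=\hat H_n(X)+\hat H_n(Y)-\hat H_n(Z)$, where each entropy estimator is computed from the indicated sample, with its own dimension, number of neighbours and weights. Evaluating the same statistic on $B$ identically distributed pseudo-samples, specified in the next two sections, gives $\hat I_n^{(1)},\ldots,\hat I_n^{(B)}$. At level $q\in(0,1)$, independence is rejected when
\[
\frac1{B+1}\sum_{b=0}^B\mathbf 1\{\hat I_n^{(b)}\geq\hat I_n^{(0)}\}\leq q.
\]
This is the event that $\hat I_n^{(0)}$ exceeds the critical value of \citet{BS17}. Writing $\Delta_n:=\hat I_n^{(0)}-\hat I_n^{(1)}$, we have by Markov's inequality that
\begin{equation}
\label{Eq:Markov}
\PP_f(\text{no rejection})\leq\frac1q\Bigl\{\frac1{B+1}+\PP_f(\Delta_n\leq0)\Bigr\}.
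\end{equation}
Moreover,
\begin{equation}
\label{Eq:Split}
\PP_f(\Delta_n\leq0)\leq\PP_f\{I_n^*\leq I(f)/2\}+\PP_f\{|\Delta_n-I_n^*|\geq I(f)/2\}.
\end{equation}
The next lemma deals with the first term on the right, so the remaining task will be to compare $\Delta_n$ with $I_n^*$.

\begin{lemma}
\label{Lemma:Oracle}
Fix $\alpha,\delta>0$, and let $f$ range over joint densities with $\mu_\alpha(f)\lesssim1$, $\|f\|_\infty\lesssim1$ and $I(f)\geq\delta n^{-1/2}$. Then $\PP_f\{I_n^*\leq I(f)/2\}\to0$.
\end{lemma}

\section{Local power with one known marginal}
\label{Sec:Known}

Suppose that $f_Y$ is known. The $b$th pseudo-sample is then $(X_i,Y_i^{(b)})_{i=1}^n$, where the $Y_i^{(b)}$ are drawn from $f_Y$, independently of each other and of the data.

We recall the classes of \citet{BSY19}. Let $\Theta$ be the set of $\theta=(\alpha,\beta,\nu,\gamma,a)$, where $\alpha,\beta,\nu,\gamma>0$ and $a:(0,\infty)\to[1,\infty)$ is a decreasing function with $a(\delta)=o(\delta^{-\epsilon})$ as $\delta\searrow0$ for each $\epsilon>0$. Put $m:=\lceil\beta\rceil-1$ and $r_a(z):=\{8d^{1/2}a(f(z))\}^{-1/(\beta\wedge1)}$. The class $\mathcal F_{d,\theta}$ consists of the $m$-times differentiable densities $f$ on $\R^d$ such that $\mu_\alpha(f)\leq\nu$, $\|f\|_\infty\leq\gamma$ and, whenever $f(z)>0$,
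\begin{equation}
\label{Eq:Smooth}
\begin{aligned}
\|f^{(t)}(z)\|&\leq a(f(z))f(z) &&\text{for } t=1,\ldots,m,\\
\|f^{(m)}(x)-f^{(m)}(z)\|&\leq a(f(z))f(z)\|x-z\|^{\beta-m} &&\text{for } x\in B_z(r_a(z)).
\end{aligned}
\end{equation}
For $\vartheta=(\theta,\theta_Y)\in\Theta^2$ and $b\geq0$, the alternatives of interest are
\[
\mathcal F_\vartheta(b):=\bigl\{f\in\mathcal F_{d,\theta}:\ f_Xf_Y\in\mathcal F_{d,\theta},\ f_Y\in\mathcal F_{d_Y,\theta_Y},\ I(f)>b\bigr\}.
\]
To reduce the bias, the weights are also required to satisfy
\begin{equation}
\label{Eq:Cancel}
\sum_{j=1}^kw_j\frac{\Gamma(j+2l/d)}{\Gamma(j)}=0\qquad\text{for } l=1,\ldots,\lfloor d/4\rfloor.
\end{equation}
Finally, for $\epsilon>0$, set
\[
\tau_\epsilon(d,\theta):=\min\biggl\{\frac{\alpha-d}{2\alpha}-\epsilon\,,\ 1-\frac d{2\beta}\,,\ 1-\frac{d/4}{\lfloor d/4\rfloor+1}\biggr\}.
\]

\begin{thm}
\label{Thm:Known}
Fix $d_X,d_Y\in\mathbb N$, $\vartheta=(\theta,\theta_Y)\in\Theta^2$ and $\epsilon>0$. Let $k_0^*\leq\min(k^*,k_Y^*)$ be deterministic sequences of positive integers with
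\[
k_0^*/\log n\to\infty,\qquad k^*=o\bigl(n^{\tau_\epsilon(d,\theta)}\bigr),\qquad k_Y^*=o\bigl(n^{\tau_\epsilon(d_Y,\theta_Y)}\bigr).
\]
Let $\hat H_n(Z)$ and $\hat H_n(Y)$ use $k$ and $k_Y$ neighbours, with weights satisfying~\eqref{Eq:Weights} and~\eqref{Eq:Cancel} in dimensions $d$ and $d_Y$ respectively. Then there is a sequence $b_n=o(n^{-1/2})$ such that, for every $q\in(0,1)$ and every sequence $B_n^*\to\infty$,
\[
\inf_{B\geq B_n^*}\ \inf_{\substack{k_0^*\leq k\leq k^*\\ k_0^*\leq k_Y\leq k_Y^*}}\ \inf_{f\in\mathcal F_\vartheta(b_n)}\PP_f(\text{\emph{rejection}})\to1.
\]
\end{thm}

This contains Theorem~2 of \citet{BS17}. That result assumes in addition that $k_0^*/\log^5n\to\infty$, and it has two further terms in the minimum defining $\tau_\epsilon$, namely $\frac{2\alpha}{5\alpha+3d}-\epsilon$ and $\frac{4(\beta\wedge1)}{4(\beta\wedge1)+3d}-\epsilon$. In place of the efficiency theorem, we prove the following.

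\begin{prop}
\label{Prop:Linear}
Fix $d\in\mathbb N$, $\theta\in\Theta$ and $\epsilon>0$. Let $k_0^*\leq k\leq k^*$, with $k_0^*$ and $k^*$ as in Theorem~\ref{Thm:Known}, and assume~\eqref{Eq:Weights} and~\eqref{Eq:Cancel}. If $Z_1,\ldots,Z_n$ are independent with density $f\in\mathcal F_{d,\theta}$, then $\mathcal E_n(Z;f)=o_P(n^{-1/2})$.
\end{prop}

\section{Uniform consistency with unknown marginals}
\label{Sec:Unknown}

When neither marginal is known, the $b$th pseudo-sample is $(X_i,Y_{\sigma_b(i)})_{i=1}^n$, where $\sigma_1,\ldots,\sigma_B$ are uniform random permutations, independent of each other and of the data. The marginal entropy estimators cancel in $\Delta_n$, so $k$ and $w$ refer to the joint estimator.

Fix $\alpha,\mu,\nu>0$ and non-negative sequences $(c_n)$ and $(p_n)$. Call a density $g$ on $\R^d$ \emph{$(n,k)$-flat} if there is a Borel set $A\subseteq\{g>0\}$ such that $\int_{A^c}g\leq p_n$ and
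\begin{equation}
\label{Eq:FlatClass}
\biggl|\frac{1}{V_dr^dg(z)}\int_{B_z(r)}g-1\biggr|\leq c_n
\quad\text{whenever } z\in A \text{ and } 0<(n-1)V_dr^dg(z)\leq2e^{\Psi(k)}.
\end{equation}
Let $\mathcal C_{n,k}$ be the class of joint densities $f$ for which $f$ and $f_Xf_Y$ are $(n,k)$-flat, and each of $f$, $f_X$ and $f_Y$ has $\alpha$th moment at most $\mu$ and is bounded by $\nu$.

\begin{thm}
\label{Thm:Unknown}
Suppose that $c_n\to0$ and $p_n=o(1/\log n)$. Let $k_0^*\leq k_1^*\leq n-1$ be deterministic sequences of positive integers with $k_0^*/\log n\to\infty$, and assume~\eqref{Eq:Weights}. Then, for every $b>0$, every $q\in(0,1)$ and every sequence $B_n^*\to\infty$,
\[
\inf_{B\geq B_n^*}\ \inf_{k_0^*\leq k\leq k_1^*}\ \inf_{f\in\mathcal C_{n,k}:\,I(f)\geq b}\PP_f(\text{\emph{rejection}})\to1,
\]
where an infimum of probabilities over an empty class is read as $1$.
\end{thm}

This contains Theorem~4 of \citet{BS17}, whose class $\mathcal G_{d_X,d_Y,\phi}\cap\mathcal H_{d,\phi}$ imposes the conditions defining $\mathcal C_{n,k}$ for all $n$ at once. That result is proved for the unweighted estimator, and assumes that $k_0^*/\log^2n\to\infty$ and $k_1^*=o(n/\log^2n)$.

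\section{Proofs}
\label{Sec:Proofs}

\subsection{Proofs from Section~\ref{Sec:MI}}

\begin{proof}[Proof of Lemma~\ref{Lemma:Range}]
By H\"older's inequality,
\[
\int g^{1-t}\leq\{1+\mu_\alpha(g)\}^{1-t}\biggl\{\int_{\R^d}(1+\|z\|^\alpha)^{-(1-t)/t}\,dz\biggr\}^t,
\]
and the last integral is finite because $\alpha(1-t)/t>d$. This proves~(i). For~(ii), fix such a $t$. By Markov's inequality, the events $\{g(W_1)<n^{-2/t}\}$ and $\{\|W_1\|>n^{2/\alpha}\}$ have probability $O(n^{-2})$. Since $g$ is bounded, $\PP(\|W_1-W_2\|<n^{-3})\lesssim n^{-3}$. Now take a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemma:Oracle}]
Let $L$ be a summand of $nI_n^*$. Then $\E e^{-L}\leq1$. For small fixed $t>0$, Cauchy--Schwarz and Lemma~\ref{Lemma:Range}(i) give
\[
\E e^{tL/2}\leq\|f\|_\infty^{t/2}\Bigl(\int f_X^{1-t}\int f_Y^{1-t}\Bigr)^{1/2}\lesssim1.
\]
Hence $L^2$ is uniformly integrable as $f$ varies. Also, $\E(e^{-L}-1+L)\leq I(f)$, and the function $x\mapsto e^{-x}-1+x$ is non-negative and bounded away from zero outside each neighbourhood of the origin. So $L\to0$ in probability, and therefore $\E L^2\to0$, uniformly as $I(f)\to0$. By Chebyshev's inequality, the probability in the lemma is at most $4\E L^2/\{nI(f)^2\}$. If $I(f)\leq n^{-1/4}$, this is at most $4\delta^{-2}\E L^2=o(1)$. Otherwise it is $O(n^{-1/2})$.
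\end{proof}

\subsection{Proofs from Section~\ref{Sec:Known}}

\begin{proof}[Proof of Theorem~\ref{Thm:Known}]
The first pseudo-sample $Z^{(1)}$ consists of independent points with density $f_Xf_Y$. By the definition~\eqref{Eq:Error},
\[
\Delta_n-I_n^*=\mathcal E_n(Y;f_Y)-\mathcal E_n(Z;f)-\mathcal E_n(Y^{(1)};f_Y)+\mathcal E_n(Z^{(1)};f_Xf_Y),
\]
which is $o_P(n^{-1/2})$ by Proposition~\ref{Prop:Linear}. For each fixed $\delta>0$, it follows from~\eqref{Eq:Split} and Lemma~\ref{Lemma:Oracle} that $\PP_f(\Delta_n\leq0)\to0$ uniformly over $\mathcal F_\vartheta(\delta n^{-1/2})$. The same is then true with $\delta$ replaced by a sequence $\delta_n$ that tends to zero sufficiently slowly. Take $b_n:=\delta_nn^{-1/2}$, which depends on neither $q$ nor $B_n^*$, and apply~\eqref{Eq:Markov}.
\end{proof}

The next proof uses the Mecke formula \citep[Chapter~4]{LP17}: if $\Pi$ is a Poisson process with intensity $nf$, then for $r\in\mathbb N$ and non-negative or integrable $\varphi$,
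\[
\E\sum_{\substack{z_1,\ldots,z_r\in\Pi\\ \text{distinct}}}\varphi\bigl(z_1,\ldots,z_r,\Pi\setminus\{z_1,\ldots,z_r\}\bigr)
=n^r\int\E\varphi(z_1,\ldots,z_r,\Pi)\prod_{i=1}^rf(z_i)\,dz_i.
\]

\begin{proof}[Proof of Proposition~\ref{Prop:Linear}]
Since $k/n\lesssim n^{-(\alpha+d)/(2\alpha)-\epsilon}$, we can fix $\kappa\in\bigl(0,d\alpha/(\alpha+d)\bigr)$ and $\epsilon'>0$ such that $(k/n)^{\kappa/d}\lesssim n^{-1/2-\epsilon'}$. Let $s:=\min(\kappa,\beta,2\lfloor d/4\rfloor+2)$. The other two terms in $\tau_\epsilon$ then ensure that $(k/n)^{s/d}=o(n^{-1/2})$. For $z$ with $f(z)>0$, define
\[
h_z:=\Bigl\{\frac{k}{nV_df(z)}\Bigr\}^{1/d},\qquad y_z:=\frac{h_z}{r_a(z)},\qquad G:=\{z:f(z)>0,\ y_z\leq1/\log n\}.
\]
Lemma~\ref{Lemma:Range}(i) and the growth condition on $a$ give
\[
\E y_Z^\kappa\lesssim(k/n)^{\kappa/d}\int_{\{f>0\}} f^{1-\kappa/d}a(f)^{\kappa/(\beta\wedge1)}\lesssim(k/n)^{\kappa/d}.
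\]
By the inequalities of Markov and Jensen, therefore,
\begin{equation}
\label{Eq:Tail}
\PP(Z\notin G)=o(n^{-1/2}/\log n),\qquad \E y_Z^s=o(n^{-1/2}).
\end{equation}
In view of Lemma~\ref{Lemma:Range}(ii), the observations outside $G$ contribute $o_P(n^{-1/2})$ to~\eqref{Eq:Error}. We split the contribution of the others into three parts, and then bound each in turn.

\medskip

\textbf{Step 1: Decomposition.} Since $a(f(z))r_a(z)^t\leq1$ for $t\geq\beta\wedge1$, Taylor's theorem and~\eqref{Eq:Smooth} yield
\begin{equation}
\label{Eq:Taylor}
\frac{f(z+r_a(z)x)}{f(z)}=1+P_z(x)+O(\|x\|^\beta)\qquad\text{for }\|x\|\leq1,
\end{equation}
where $P_z$ is a polynomial of degree at most $m$, with bounded coefficients and $P_z(0)=0$. In particular, if $z\in G$, then $f=\{1+o(1)\}f(z)$ on $B_z(3h_z)$. For $t\in[0,2k]$, this ball therefore contains a unique concentric closed ball $A_z(t)$ of probability $t/n$. Let $v_z(t)$ be $nf(z)$ times the volume of $A_z(t)$. Its derivative is $f(z)$ divided by the average of $f$ over the boundary of $A_z(t)$, so
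\begin{equation}
\label{Eq:Volume}
v_z'(t)=1+o(1),\qquad v_z(t)=\{1+o(1)\}t.
\end{equation}
Fix $j$ with $w_j\neq0$. We will need two bounds on how these balls overlap:
\begin{align}
\PP\{Z\in G,\ x\in A_Z(j)\}&\leq\{1+o(1)\}j/n &&\text{for } x\in\R^d,\label{Eq:Overlap1}\\
\PP\{Z\in G,\ A_Z(2j)\cap A_x(2j)\neq\emptyset\}&\lesssim k/n &&\text{for } x\in G.\label{Eq:Overlap2}
\end{align}
To see these, note that on either event $f(Z)=\{1+o(1)\}f(x)$. Hence $Z$ lies in a fixed ball about $x$, whose volume is $\{1+o(1)\}j/\{nf(x)\}$ in the first case and $O\bigl(k/\{nf(x)\}\bigr)$ in the second.

Let $S$ have the Gamma$(j,1)$ distribution, and let $\bar S$ be the closest point to $S$ in $[j/2,2j]$. For $z\in G$ and a finite set $\omega\subset\R^d$, put $N_z(t):=|\omega\cap A_z(t)|$. Let $\bar S_z$ be the least $t\in[j/2,2j]$ with $N_z(t)\geq j$, or $2j$ if there is none. Define
\[
\lambda_j(z):=\E\log v_z(\bar S),\qquad
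R(z,\omega):=\log v_z(\bar S_z)-\lambda_j(z)-\{1-N_z(j)/j\}.
\]
Note that $R(z,\omega)$ depends on $\omega$ only through $\omega\cap A_z(2j)$.

Now take $z=Z_i\in G$ and $\omega=\{Z_l:l\neq i\}$, and write $N_i$ and $R_i$ for the resulting values of $N_z(j)$ and $R(z,\omega)$. Given $Z_i$, the count $N_z(t)$ is $\mathrm{Bin}(n-1,t/n)$. Since $k/\log n\to\infty$, Chernoff's inequality and a union bound show that, with probability tending to one, $N_z(j/2)<j\leq N_z(2j)$ for all such $i$. On this event $A_z(\bar S_z)$ has radius $\rho_{j,i}$, so that
\begin{equation}
\label{Eq:Decomp}
T_{j,i}=\{\lambda_j(Z_i)-\Psi(j)\}+(1-N_i/j)+R_i+\log(1-1/n)\qquad\text{whenever } Z_i\in G.
\end{equation}

\medskip

\textbf{Step 2: The bias.} For $z\in G$ and $t\in(0,2k]$, write $u:=y_z(t/k)^{1/d}$ and $D:=\log\{v_z(t)/t\}$. Both are $o(1)$. The radius of $A_z(t)$ is $r_a(z)ue^{D/d}$, and $e^{-D}$ is the average of $f/f(z)$ over this ball. The odd terms in~\eqref{Eq:Taylor} average to zero, so
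\[
D=\Phi(D)+O(u^\beta),\qquad\text{where }\ \Phi(x):=-\log\{1+p_z(u^2e^{2x/d})\}
\]
and $p_z$ is a polynomial of bounded degree, with bounded coefficients and $p_z(0)=0$. The map $\Phi$ sends $[-1,1]$ into itself with Lipschitz constant $O(u^2)$. Its $\lceil s/2\rceil$th iterate, started from zero, is therefore within $O(u^s)$ of $D$. This iterate is a smooth function of $u^2$ that vanishes at zero, and its derivatives of each fixed order are uniformly bounded near zero. Expanding it gives
\[
\log v_z(t)=\log t+\sum_{1\leq l<s/2}q_l(z)\,y_z^{2l}\,(t/k)^{2l/d}+O(y_z^s),
\]
with bounded coefficients $q_l(z)$ that do not depend on $t$ or $j$.

Put $t=\bar S$ and take expectations. As $\PP(S\neq\bar S)$ is smaller than any power of $1/n$, Cauchy--Schwarz shows that replacing $\bar S$ by $S$ on the right costs $O(1/n)$. Now $\E\log S=\Psi(j)$ and $\E S^{2l/d}=\Gamma(j+2l/d)/\Gamma(j)$, while $l<s/2$ implies $l\leq\lfloor d/4\rfloor$. Thus~\eqref{Eq:Cancel} gives $\sum_jw_j\{\lambda_j(z)-\Psi(j)\}=O(y_z^s+1/n)$. By~\eqref{Eq:Tail},
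\begin{equation}
\label{Eq:Bias}
\frac1n\sum_{i:Z_i\in G}\sum_{j=1}^kw_j\{\lambda_j(Z_i)-\Psi(j)\}=o_P(n^{-1/2}).
\end{equation}

\medskip

\textbf{Step 3: The counts.} Let $K(z,x):=1-(n/j)\mathbf 1\{x\in A_z(j)\}$ for $z\in G$, and $K(z,x):=0$ otherwise. Then $\E K(z,Z)=0$ for every $z$, and $\E K(Z_1,Z_2)^2\leq n/j$. The other projection is
\[
K_1(x):=\E K(Z,x)=\PP(Z\in G)-\psi(x),\qquad \psi(x):=\frac nj\,\PP\{Z\in G,\ x\in A_Z(j)\}.
\]
We have $0\leq\psi\leq1+o(1)$ by~\eqref{Eq:Overlap1}, and $\E\psi(Z)=\PP(Z\in G)\to1$. Hence $\E K_1(Z)^2=\mathrm{Var}\,\psi(Z)\to0$. The kernel $K(z,x)-K_1(x)$ has mean zero in each argument, so expanding the square gives
\[
\E\biggl\{\frac1{n^2}\sum_{i\neq l}K(Z_i,Z_l)\biggr\}^2\leq\frac{\E K_1(Z)^2}{n}+\frac{2\,\E K(Z_1,Z_2)^2}{n^2}=o(1/n).
\]
Consequently,
\begin{equation}
\label{Eq:Counts}
\frac1n\sum_{i:Z_i\in G}(1-N_i/j)=\frac1{n^2}\sum_{i\neq l}K(Z_i,Z_l)+O(1/n)=o_P(n^{-1/2}).
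\end{equation}

\medskip

\textbf{Step 4: The remainder.} First let $\omega=\Pi$, a Poisson process with intensity $nf$. For $z\in G$, the function $N_z$ is then a unit-rate Poisson process on $[0,2k]$. Continue it to $[0,\infty)$ and take $S$ to be its $j$th arrival time, so that $\bar S_z=\bar S$. By~\eqref{Eq:Volume}, the derivative of $\log v_z(t)$ is $\{1+o(1)\}/t$. Therefore
\[
\log v_z(\bar S)-\log v_z(j)=\frac{S-j}j+o(1)\frac{|S-j|}j+O\Bigl(\frac{(S-j)^2}{j^2}\Bigr),
\]
where the last term also covers the case $S\neq\bar S$, in which $|S-j|\geq j/2$. Both error terms have second moment $o(1/k)$. Next, optional stopping of the martingales $M(t):=N_z(t)-t$ and $M(t)^2-t$ at $S\wedge j$ and $S\vee j$ gives
\[
\E\bigl[(S-j)-\{j-N_z(j)\}\bigr]^2=\E\{M(j)-M(S)\}^2=\E|S-j|\leq j^{1/2}.
\]
Thus $\log v_z(\bar S)-\log v_z(j)-\{1-N_z(j)/j\}$ has second moment $o(1/k)$, and $R(z,\Pi)$ is its centred version. Adding a point to $\Pi$ changes $N_z(j)$ by at most one, and $\bar S_z$ by at most the $j$th interarrival time. It therefore changes $R$ by $O(1/k)$ in $L_2$. Uniformly in $z\in G$ and $x\in\R^d$, we conclude that
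\begin{equation}
\label{Eq:RSmall}
\E R(z,\Pi)=0,\qquad \E R(z,\Pi)^2+\E R(z,\Pi\cup\{x\})^2=o(1/k).
\end{equation}

Divide $\R^d$ into two half-spaces of probability $1/2$. Let $H$ be either of them, and put $Q(\omega):=\sum_{z\in\omega\cap G\cap H}R(z,\omega\setminus\{z\})$. By the Mecke formula, with all integrals taken over $G\cap H$,
\[
\E Q(\Pi)^2=n\int\E R(z,\Pi)^2f(z)\,dz
+n^2\iint\E\bigl\{R(z,\Pi\cup\{x\})R(x,\Pi\cup\{z\})\bigr\}f(z)f(x)\,dz\,dx.
\]
If $A_z(2j)$ and $A_x(2j)$ are disjoint, the two factors in the last expectation equal $R(z,\Pi)$ and $R(x,\Pi)$, which are independent and centred. For the other pairs we use Cauchy--Schwarz, together with~\eqref{Eq:Overlap2} and~\eqref{Eq:RSmall}. This gives
\[
\E Q(\Pi)^2\leq\{n+n^2O(k/n)\}\,o(1/k)=o(n).
\]

It remains to pass to the sample, which is distributed as $\Pi$ given $|\Pi|=n$. Since $h_z\leq1/\log n$ on $G$, the variable $Q(\Pi)$ depends only on the points in the $(3/\log n)$-neighbourhood $H^+$ of $H$. For every $r>0$, the slab $H^+\setminus H$ has probability $O(r^{d-1}/\log n+r^{-\alpha})$, as one sees by treating its parts inside and outside $B_0(r)$ separately. So $H^+$ has probability at most $3/4$. The count $|\Pi\setminus H^+|$ is independent of $\Pi\cap H^+$ and is Poisson with mean at least $n/4$. By Stirling's formula, it takes each value with probability $O(n^{-1/2})$, whereas $\PP(|\Pi|=n)\sim(2\pi n)^{-1/2}$. Conditioning on $|\Pi|=n$ thus increases the probability of any event determined by $\Pi\cap H^+$ by at most a constant factor. Hence $Q(\{Z_1,\ldots,Z_n\})=o_P(n^{1/2})$, and adding over the two half-spaces yields
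\begin{equation}
\label{Eq:Remainder}
\frac1n\sum_{i:Z_i\in G}R_i=o_P(n^{-1/2}).
\end{equation}

The proposition follows on substituting~\eqref{Eq:Decomp} into~\eqref{Eq:Error} and applying~\eqref{Eq:Bias}, \eqref{Eq:Counts} and~\eqref{Eq:Remainder}.
\end{proof}

\subsection{Proof from Section~\ref{Sec:Unknown}}

\begin{proof}[Proof of Theorem~\ref{Thm:Unknown}]
Write $\sigma:=\sigma_1$, $W_i:=(X_i,Y_{\sigma(i)})$ and $g:=f_Xf_Y$. The sum $\sum_i\log g(W_i)$ does not depend on $\sigma$, so
\[
\Delta_n-I_n^*=\mathcal E_n(W;g)-\mathcal E_n(Z;f).
\]
By~\eqref{Eq:Markov}, \eqref{Eq:Split} and Lemma~\ref{Lemma:Oracle}, it suffices to show that both terms on the right are $o_P(1)$.

Consider the first. A uniform permutation has one fixed point on average, so $\sigma$ has at most $k^{1/2}$ of them with probability at least $1-k^{-1/2}$. Condition on such a $\sigma$, and let $J:=\{i:\sigma(i)\neq i\}$. For $i\in J$, the vector $W_i$ has density $g$. Being a function of $Z_i$ and $Z_{\sigma(i)}$, it is independent of the family $(W_l)_{l\in J_i}$, where $J_i:=J\setminus\{i,\sigma(i),\sigma^{-1}(i)\}$.

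Fix $\epsilon\in(0,\log2)$, $i\in J$ and $j$ with $w_j\neq0$. Condition also on $W_i=z\in A$, with $A$ as in~\eqref{Eq:FlatClass}. Define radii $r_\pm$ and counts $N_\pm$ by
\[
(n-1)V_dr_\pm^dg(z)=e^{\Psi(j)\pm\epsilon},\qquad N_\pm:=\sum_{l\in J_i}\mathbf 1\{W_l\in B_z(r_\pm)\}.
\]
Since $|J_i|\sim n$ and $e^{\Psi(j)}\sim j$, condition~\eqref{Eq:FlatClass} gives $\E N_\pm=\{1+o(1)\}e^{\pm\epsilon}j$. Each indicator is independent of all but at most two of the others, so $\mathrm{Var}\,N_\pm\leq3\,\E N_\pm$. If $T_{j,i}>\epsilon$, then $\rho_{j,i}>r_+$ and so $N_+<j$. If $T_{j,i}<-\epsilon$, then $\rho_{j,i}<r_-$ and so $N_-\geq j-k^{1/2}-2$. By Chebyshev's inequality, each of these events has probability $O(1/k)$.

Removing the conditioning on $W_i$, we find that the proportion $\pi_n$ of indices $i\in\{1,\ldots,n\}$ with $|T_{j,i}|>\epsilon$ satisfies
\[
\E(\pi_n\mid\sigma)\leq k^{1/2}/n+p_n+O(1/k)=o(1/\log n).
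\]
Now apply Lemma~\ref{Lemma:Range}(ii) to the $X_i$ and to the $Y_i$ separately. With probability $1-O(1/n)$, all the values $g(W_i)$ and all the distances $\|W_i-W_l\|$, $i\neq l$, lie in $[n^{-2C},n^{2C}]$, whatever the permutation. On this event $\max_i|T_{j,i}|\lesssim\log n$, and hence
\[
\frac1n\sum_{i=1}^n|T_{j,i}|\leq\epsilon+O(\pi_n\log n)=\epsilon+o_P(1).
\]
As $\epsilon$ is arbitrary, \eqref{Eq:Weights} and~\eqref{Eq:Error} show that $\mathcal E_n(W;g)=o_P(1)$. The same argument applies to $\mathcal E_n(Z;f)$, with $J=\{1,\ldots,n\}$ and $J_i=J\setminus\{i\}$, and with Lemma~\ref{Lemma:Range}(ii) applied directly to the $Z_i$.
\end{proof}

\end{document}
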